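\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\scr}{\mathrm{sc}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\zero}{\mathbf{0}}

\title{\bf Cognitive Hierarchy and the Polynomial Hierarchy:\\ $\boldsymbol{k}$-Approval Voting beyond Level 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Elkind, Grandi, Rossi and Slinko proposed a cognitive hierarchy model of strategic voting, studied the complexity of its
second level, and asked what happens at higher levels. We extend their model to all levels, assuming that voters share
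beliefs about which level-1 manipulations may be used and about who may reason beyond level~1.
For $k$-approval with $m$ candidates, where both $k$ and $m-k$ are at least $m^\varepsilon$, we show that recognising a
level-$\ell$ strategy is $\Pi^p_{2\ell-2}$-complete for every fixed $\ell\ge 2$. The problem is PSPACE-complete if $\ell$
is given in unary and EXP-complete if $\ell$ is given in binary. No polynomial-time voting rule can be harder.
In the games we construct, two voters reason beyond level~1 and all others are known to be at level~0 or~1.
We also show that the known algorithm for 2-approval with minimal manipulations cannot be extended to level~3 unless
$\mathrm{P}=\mathrm{NP}$. This last result needs no restriction on anyone's level or level-1 strategies.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that your reading group is voting on its next book. You expect one member to abandon his hopeless favourite and
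back a thriller that you dislike, so you plan to abandon your own favourite in order to stop him. Then it occurs to you
that a third member may have seen the same danger, and may be about to switch to the very book that you are giving up.
Each such thought adds to the list of things that the others might do. How much harder does each one make your decision?

Manipulable elections are unavoidable \citep{Gib73,Sat75}, but voters differ in how far they think ahead.
\citet{EGRS17,EGRS20} capture this by adapting the cognitive hierarchy of \citet{CHC04}. In their model a level-0 voter is
sincere, and a level-1 voter responds optimally to a sincere electorate. A level-2 voter allows each of the others to be at
either of the two lower levels, and casts a vote that is not weakly dominated under this uncertainty.
The next step, to level~3, can reverse his conclusions.

\begin{example}\label{ex:intro}
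Four voters with the preferences in Table~\ref{tab:intro} use Plurality, with tie-breaking order $a>b>c>d$.
Sincere voting elects $a$. Only voter~4 can improve on this outcome by himself, and he does so by voting for $c$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
voter 1&voter 2&voter 3&voter 4\\
\midrule
$a$&$b$&$c$&$d$\\
$b$&$a$&$a$&$c$\\
$c$&$c$&$b$&$a$\\
$d$&$d$&$d$&$b$
\end{tabular}
\caption{The sincere vote of voter 2 is dominated at level 2, but not at level 3.}\label{tab:intro}
\end{table}

{\bf Level 2.} If voter~2 votes for $a$, then $a$ wins whether or not voter~4 manipulates. If he is sincere, the
manipulation succeeds. So his sincere vote is weakly dominated. Voter~1 can defeat the manipulation only by voting for $b$,
so this vote is undominated for him.

{\bf Level 3.} Voter~2 must now allow for voter~1 being at level~2 and voting for $b$. If this happens and voters 3 and~4
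are sincere, then only his sincere vote elects $b$. So it is no longer dominated.
\end{example}

Under $k$-approval, level-1 strategies are easy to compute \citep{BTT89}. \citet{EGRS17} show that level-2 strategies can
be recognised in polynomial time for $k=1$, and also for $k=2$ if level-1 voters use only minimal manipulations, whereas
for every fixed $k\ge4$ the problem is NP-hard. They read this as evidence that sophistication has a computational cost.
They leave the definition and the complexity of levels $\ell\ge 3$ open, and ask in particular whether their algorithm
for 2-approval extends to these levels.

We determine how large this cost can be. In our extension of the model (Section~\ref{sec:model}), a level-$\ell$ voter
allows the others to be at any lower level, subject to beliefs that all voters share. As in the original model, these
beliefs may exclude some level-1 manipulations. They may also say that certain voters never reason beyond level~1.
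Counting quantifiers shows that, for every polynomial-time voting rule, level-$\ell$ strategies can be recognised in
$\Pi^p_{2\ell-2}$.

Our main result is that $k$-approval attains this bound for every $\ell\ge2$, provided that $k$ and $m-k$ both grow at
least as a fixed power of the number $m$ of candidates (Section~\ref{sec:large}). An example is the rule under which each
voter approves half of the candidates. For such rules, {\em each level of the cognitive hierarchy beyond the first costs
exactly two levels of the polynomial hierarchy}. If $\ell$ is part of the input, the problem is PSPACE-complete or
EXP-complete, depending on whether $\ell$ is written in unary or in binary. For $k=\lfloor m/2\rfloor$ we also obtain
elections in which new strategies keep appearing for $2^{\Omega(m)}$ levels. In all of these constructions just two voters
reason beyond level~1, and each of the others either votes sincerely or casts one specified level-1 vote.

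Some growth of $k$ is needed, since for fixed $k$ the problem stays in $\mathrm{P}^{\mathrm{NP}}$ at all levels.
Even there, one more level can matter. We answer the question about 2-approval by proving that level-3 strategies are
NP-hard to recognise (Section~\ref{sec:2app}). This holds for elections with only two manipulators, both of whom have only
minimal level-1 strategies, and with beliefs that exclude nothing.

\subsection{Related work}
The closest work is that of \citet{EGRS17,EGRS20}, whose definitions of levels 0, 1 and~2 we adopt. \citet{GHRS19} study
Nash equilibria of the games played by manipulators under $k$-approval. \citet{CWX11} prove NP-hardness results for
dominating manipulations under partial information; there the possible votes of the others are given in the input, and do
not arise from their reasoning. \citet{Sma19} analyses higher-order reasoning by voters in a dynamic epistemic model.
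We know of no earlier complexity bounds for levels above~2 in the model of Elkind et al.

Hardness high in the polynomial hierarchy, and beyond it, is known for {\em sequential} elections. \citet{HHR14} construct
voting rules for which online manipulation is complete for levels of the polynomial hierarchy or for PSPACE.
PSPACE-completeness has also been shown for staged primaries \citep{CKP26} and for sequential Plurality voting with
abstention and restricted ballots \citep{Elk26}. In these papers the quantifiers follow the order of play.
Our elections consist of a single simultaneous vote, and the alternation comes from two voters reasoning about each other.

There is also a literature on the complexity of iterated elimination of dominated strategies in explicitly given games
\citep{KPT88,GKZ93,CS05,Pau16}. The idea that successive rounds of dominance can carry out a computation comes from that
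literature. Our process adds strategies instead of deleting them, and we cannot choose a payoff matrix: the outcomes of
exponentially many ballots must all be produced by $k$-approval.

We borrow two further ideas. Enforcing constraints by means of candidates who win whenever a constraint is violated is a
standard device in hardness proofs for voting, including those of \citet{CWX11} and \citet{EGRS17}. Our reduction for
2-approval builds on the observation of \citet[Example~5]{EGRS17} that a level-2 voter may wish to replace both of his
approved candidates, even when all level-1 manipulations are minimal.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} defines level-$\ell$ strategies and gives the upper
bounds. Section~\ref{sec:2app} deals with 2-approval, and Section~\ref{sec:large}, which can be read independently of it,
proves the main theorem. Section~\ref{sec:concl} lists open problems.

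\section{Preliminaries}\label{sec:prelim}
\subsection{Preferences and Voting Rules}
There are $n$ voters and a set $C$ of $m$ candidates. A {\em vote} is a linear order over $C$. A {\em profile}
$V=(v_1,\dots,v_n)$ lists the voters' sincere votes; we also write $\succ_i$ for $v_i$. A {\em voting rule} $\calR$ maps
each list of votes to a single winner.

Under {\em $k$-approval}, a vote $v$ gives one point to each member of the set $\tp_k(v)$ of its $k$ highest-ranked
candidates. The winner is the candidate with the most points, and ties go to the candidate who comes first in a given
order $>$. Only the set $\tp_k(v)$ affects the outcome. We call it a {\em ballot}, and we identify strategies that have
the same ballot. The {\em first} member of a set of candidates always means the first with respect to $>$.

\subsection{Strategic Voting}
A candidate is {\em feasible} for voter $i$ if she wins for some vote of $i$ when all other voters are sincere.
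A {\em level-1 strategy} of $i$ is a vote that, when all others are sincere, elects his most preferred feasible candidate.
A vote of $i$ is {\em manipulative} if, when all others are sincere, it elects a candidate whom he prefers to $\calR(V)$.
A voter who has such a vote is a {\em Gibbard--Satterthwaite manipulator}, or {\em GS-manipulator}. Under $k$-approval,
a manipulative vote of $i$ is {\em minimal} if no manipulative vote of $i$ replaces fewer members of $\tp_k(v_i)$.

Suppose that a set $S_j$ of possible votes is given for each voter $j\ne i$. A {\em scenario} for $i$ is an element of
$\prod_{j\ne i}S_j$. A vote $u$ of voter $i$ {\em weakly dominates} a vote $v$ if, according to $\succ_i$, the winner
under $u$ is at least as good as the winner under $v$ in every scenario, and strictly better in some scenario.
We use no other kind of dominance, so we usually omit the word `weakly'.

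\subsection{Complexity Classes}\label{sec:classes}
Hardness is always with respect to polynomial-time many-one reductions. We use the following results.
\begin{itemize}
\item Satisfiability is NP-complete for CNF formulas in which each clause has exactly three literals and each variable
has exactly two positive and two negative occurrences \citep{BKS03}.
\item Deciding the truth of $\forall z_1\exists x_1\cdots\forall z_r\exists x_r\,\varphi$, where the $z_h$ and $x_h$ are
blocks of Boolean variables and $\varphi$ is a Boolean formula, is $\Pi^p_{2r}$-complete for each fixed $r\ge1$, and
PSPACE-complete if $r$ is unrestricted \citep{SM73,Sto76,Wra76}.
\item The class EXP of languages decidable in time $2^{\mathrm{poly}}$ consists of the languages accepted by alternating
Turing machines in polynomial space \citep{CKS81}.
\end{itemize}

\section{The Model}\label{sec:model}
\subsection{Levels beyond the Second}
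\citet{EGRS17} describe the beliefs of a level-2 voter by listing, for each other voter, the level-1 strategies that he
might use. The list may be empty, in which case that voter is known to be sincere. Once higher levels are allowed, one
may equally know of a voter that he does not go beyond level~1. We record both kinds of information.

\begin{definition}\label{def:game}
A {\em cognitive hierarchy game}, or {\em CH-game}, is a tuple $H=(V,\calR,(A_i)_{i\in[n]},Q)$. If $i$ is a
GS-manipulator, then $A_i$ consists of $v_i$ and a possibly empty set of level-1 strategies of $i$. Otherwise
$A_i=\{v_i\}$. The set $Q\subseteq[n]$ contains the voters who may reason beyond level~1; we call them
{\em sophisticated}. The game is {\em unrestricted} if $Q=[n]$ and the set $A_i$ of each GS-manipulator contains all of
his level-1 strategies.
\end{definition}

We write $S_i^\ell$ for the set of votes that $i$ might cast if his level is at most $\ell$.

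\begin{definition}\label{def:level}
Let $S^1_i=A_i$ for all $i$. For $\ell\ge2$, a {\em level-$\ell$ scenario} for voter $i$ is an element of
$\prod_{j\ne i}S_j^{\ell-1}$. A vote is a {\em level-$\ell$ strategy} of a voter $i\in Q$ if no vote weakly dominates it
with respect to these scenarios. For $i\in Q$, the set $S_i^\ell$ consists of $S_i^{\ell-1}$ and all level-$\ell$
strategies of $i$. For $i\notin Q$ we let $S_i^\ell=A_i$.
\end{definition}

For $\ell=2$ this is Definition~2 of \citet{EGRS17}. The sets $S_i^\ell$ grow with $\ell$. If none of them grows at some
level $\ell\ge2$, then none grows at any later level. The {\em depth} of $H$ is the last level at which one of them grows,
or $1$ if there is no such level.

\subsection{Algorithmic Questions}
An instance of {\sc Level Recognition} consists of a CH-game with $1\in Q$ in which the sets $A_i$ are listed explicitly,
a vote $v$, and an integer $\ell\ge2$. The question is whether $v$ is a level-$\ell$ strategy of voter~1.

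\begin{proposition}\label{prop:upper}
For every polynomial-time computable voting rule, {\sc Level Recognition} is in $\Pi^p_{2\ell-2}$ for each fixed
$\ell\ge 2$, in {\em PSPACE} if $\ell$ is given in unary, and in {\em EXP} if $\ell$ is given in binary.
For $k$-approval with $\min\{k,m-k\}$ bounded by a constant, it is in $\mathrm{P}^{\mathrm{NP}}$ even if $\ell$ is given
in binary.
\end{proposition}

\begin{proof}
Let $\mathit{Better}_i^\ell(u,v)$ say that $u$ gives voter $i$ a strictly better outcome than $v$ in some level-$\ell$
scenario. Then $v$ is a level-$\ell$ strategy of $i$ if and only if
\begin{equation}\label{eq:undom}
\forall u\ \bigl(\neg\mathit{Better}_i^\ell(u,v)\ \vee\ \mathit{Better}_i^\ell(v,u)\bigr).
\end{equation}
Membership in the sets $S^1_j$ is in $\mathrm{P}=\Pi_0^p$. Suppose that membership in the sets $S_j^{\ell-1}$ is in
$\Pi^p_{2\ell-4}$. By guessing a scenario we see that $\mathit{Better}_i^\ell$ is in $\Sigma^p_{2\ell-3}$. Hence
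condition~\eqref{eq:undom} is in $\Pi^p_{2\ell-2}$, and so is membership in the sets $S_i^\ell$.

If $\ell$ is given in unary, we evaluate~\eqref{eq:undom} recursively. The recursion has depth $\ell$, and each call
stores $O(n)$ votes. If $\ell$ is given in binary, we compute the sets $S_i^2,S_i^3,\dots$ explicitly, until we reach
level $\ell$ or they stop growing. There are at most $n\cdot m!$ rounds, and each takes exponential time.

If $\min\{k,m-k\}$ is bounded, there are only polynomially many ballots, and hence polynomially many rounds.
Given explicit lists for one round, each question $\mathit{Better}$ of the next round is an NP query.
\end{proof}

\section{2-Approval}\label{sec:2app}
The algorithm of \citet{EGRS17} for 2-approval uses network flows, and relies on the fact that a minimal manipulation moves
a single point. A level-2 voter may move two points at once. We show that this is enough to make the task of a level-3
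voter hard.

\begin{theorem}\label{thm:2app}
Under $2$-approval, it is {\em NP}-hard to decide whether a given vote is a level-$3$ strategy. This holds even for
unrestricted CH-games with exactly two GS-manipulators, all of whose level-$1$ strategies are minimal manipulations.
\end{theorem}

\begin{proof}
Take a CNF formula of the kind described in Section~\ref{sec:classes}, and let $\varphi$ be the conjunction of three
copies of it on disjoint sets of variables.

For each pair $(o,o')$ consisting of a positive and a negative occurrence of the same variable in $\varphi$, we create a
candidate, called an {\em item}. Each occurrence $o$ belongs to exactly two such pairs; let $I(o)$ be the set of these two
items. There is one more item, $e$. We also create a candidate, called a {\em task}, for each clause and for each positive
occurrence. The remaining candidates are $w$, $p$, $b$ and some dummies. Ties are broken by
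$$
\text{items}>w>p>\text{tasks}>\text{dummies}>b.
$$
The first five voters have the following preferences, where $d_0$ is a dummy:
\begin{align*}
v_1&= b\succ p\succ e\succ w\succ\cdots, & v_2=v_3&= p\succ w\succ\cdots,\\
v_4&= w\succ b\succ\cdots, & v_5&= b\succ d_0\succ w\succ\cdots.
\end{align*}
In addition, each task $a$ has three {\em supporters}. Each supporter has his own dummy $d$ and a {\em target}
$\{c,c'\}$ consisting of two items, and his preferences are
$$
a\succ d\succ c\succ c'\succ w\succ p\succ\cdots.
$$
The supporters of a clause correspond to its three occurrences, and the one corresponding to $o$ has target $I(o)$.
The three supporters of the task of a positive occurrence $o$ all have target $I(o)$.
We consider the unrestricted game on this profile. We will show that $\{b,e\}$ is a level-3 strategy of voter~1 if and
only if $\varphi$ is satisfiable.

\smallskip\noindent{\bf Level 1.}
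Under sincere voting, $w$, $p$, $b$ and the tasks have 3 points each, dummies have 1, and items have 0. So $w$ wins, and
voter~4 is satisfied. Voters 1 and~5 and the supporters do not approve $w$, and each candidate whom one of them prefers to
$w$ either is approved by him already or has no points. Hence none of them is a GS-manipulator. Voters 2 and~3 can elect
$p$. The ballots that do so are the sets $\{p,x\}$ where $x$ is an item or a dummy, and all of these are minimal.

\smallskip\noindent{\bf Level 2.}
For voter 2 or~3, the ballot $\{p,e\}$ elects his favourite $p$ in every level-2 scenario. So each of his level-2
strategies must do the same. It therefore omits $b$, who would otherwise have 4 points.

Next, consider a supporter with task $a$, dummy $d$ and target $\{c,c'\}$. We claim that $\{c,c'\}$ is a level-2 strategy
for him, and that all of his level-2 strategies are subsets of $\{c,c',w\}$.
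A level-2 scenario for him is given by the ballots $\{p,x_2\}$ and $\{p,x_3\}$ of voters 2 and~3, where each of $x_2,x_3$
is $w$, an item or a dummy. Call $c$ {\em marginal} if $x_2=x_3=c$, and likewise for $c'$. Call $w$ marginal if exactly
one of $x_2,x_3$ is $w$. At most one of these three candidates is marginal in any scenario, and each is marginal in some
scenario. Since $p$ has 3 points from the other voters, the following facts hold.
\begin{itemize}
\item[(a)] Whatever ballot $B$ the supporter casts, neither $a$ nor $d$ wins. A member of $\{c,c',w\}$ can win only if she
is marginal and belongs to $B$, or if she is $w$ and $x_2=x_3=w$.
\item[(b)] If he casts a ballot $B'\subseteq\{c,c',w\}$, then the winner is $w$ if $x_2=x_3=w$, the marginal candidate if
there is one and she belongs to $B'$, and $p$ otherwise.
\end{itemize}
Given a ballot $B\not\subseteq\{c,c',w\}$, choose a ballot $B'$ with $B\cap\{c,c',w\}\subseteq B'\subseteq\{c,c',w\}$.
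If $B$ elects a member of $\{c,c',w\}$, then $B'$ elects the same candidate. Otherwise $B$ elects $p$ or someone worse,
while $B'$ elects $p$ or someone better. When a member of $B'\setminus B$ is marginal, $B'$ is strictly better.
Thus $B$ is dominated. On the other hand, a ballot that does as well as $\{c,c'\}$ both when $c$ is marginal and when $c'$
is marginal must contain $c$ and $c'$. This proves the claim.

\smallskip\noindent{\bf Level 3.}
Suppose that $b$ wins in some level-3 scenario for voter~1, for some ballot of voter~1. We show that $\varphi$ is
satisfiable. By the analysis above, only voters 1, 4 and~5 can approve $b$. As $b$ loses all ties, every other candidate
has at most 2 points. In particular, at most two voters approve $w$, so in one of the three copies no supporter approves
$w$. Each task in this copy has a supporter who does not approve her, and this supporter must be voting for his target.
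Choose one such supporter for each clause of the copy, and select the corresponding occurrence. If a positive occurrence
$o$ and a negative occurrence $o'$ of the same variable were both selected, then the item $(o,o')$ would get two points
from their supporters and a third from a supporter of the task of $o$. This is impossible, so the selected literals can be
made true simultaneously. Hence this copy is satisfiable, and so is $\varphi$.

Now suppose that $\varphi$ is unsatisfiable. Then $b$ never wins, so changing voter~1's ballot from $\{b,e\}$ to
$\{p,e\}$ either leaves the winner unchanged or elects $p$, whom he prefers to every other candidate except $b$.
If voter~2 casts $\{p,e\}$ and the others are sincere, the change replaces a task by $p$. So $\{b,e\}$ is dominated.

Finally, suppose that $\varphi$ is satisfiable, and select a true occurrence in each clause. Consider the scenario in
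which the corresponding supporters vote for their targets, as does one supporter of the task of each positive occurrence;
voter~2 casts $\{p,e\}$; and everyone else is sincere. If voter~1 casts $\{b,e\}$, then $b$ has 3 points and every other
candidate has at most 2, so his favourite $b$ wins. A ballot $B$ that dominates $\{b,e\}$ must also elect $b$ here.
Hence $b\in B$ and $p\notin B$, and since $B\neq\{b,e\}$ we have $e\notin B$. Now let voters 2 and~3 both cast $\{p,e\}$,
and let the others be sincere. Then $\{b,e\}$ elects $e$. Under $B$, each of $b$, $p$ and $e$ is beaten by the tasks, so
the outcome is worse for voter~1. Thus no ballot dominates $\{b,e\}$.
\end{proof}

\section{$\boldsymbol{k}$-Approval for Large $\boldsymbol{k}$}\label{sec:large}
In this section we match the three general upper bounds of Proposition~\ref{prop:upper}. All three lower bounds come from
one construction, in which the cognitive hierarchy performs backward induction in a game given by a circuit, one round per
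level.

Let $\nu\ge1$, and let $f:(\{0,1\}^\nu)^3\to\{0,1\}^\nu$ be computed by a Boolean circuit with $s$ gates of fan-in at most
two. It defines a game whose {\em positions} are the strings in $\{0,1\}^\nu$. At position $y$ a challenger picks $z$,
a defender answers with $x$, and the game moves to $f(y,z,x)$. The defender wants to reach the all-zero string $\zero$.
For a set $W$ of positions, let
$$
\Pre(W)=\{y\mid \forall z\,\exists x\ f(y,z,x)\in W\},
$$
and define $W_0=\{\zero\}$ and $W_{r+1}=\{\zero\}\cup\Pre(W_r)$. Then $W_0\subseteq W_1\subseteq\cdots$, and $W_r$ is the
set of positions from which the defender can reach $\zero$ within $r$ rounds.

The sophisticated voters will be 1 and~2; throughout this section, $\{i,j\}=\{1,2\}$. Voter $i$ will have a ballot
$\pi_i(y)$ for each position $y$, and a ballot $\chi_i(y,z)$ for each challenge $z$ at $y$. For $y\ne\zero$, the ballot
$\chi_i(y,z)$ will dominate $\pi_i(y)$ unless voter $j$ might cast $\pi_j(f(y,z,x))$ for some $x$, and no other ballot will
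dominate $\pi_i(y)$.

The main difficulty is that voter $j$ may have exponentially many other undominated ballots, which we do not control.
We make them harmless by arranging that $\chi_i(y,z)$ can do worse than $\pi_i(y)$ only when all $m$ candidates are tied.
Such a tie determines voter $j$'s ballot exactly.

\subsection{Vetoes and Shortlists}\label{sec:short}
We assume that $\min\{k,m-k\}\ge c_0(\nu+s)$, for an absolute constant $c_0$ chosen below.
The candidates are split into a set $D$ of size $k+3\nu$ and a set $G$ of $m-k-3\nu$ {\em guards}.
A ballot that approves no guard has the form $D\setminus R$ with $R\subseteq D$ and $|R|=3\nu$. We call $R$ a {\em veto},
and we use $R$ as a name for this ballot.

The set $D$ is the disjoint union of the following sets.
\begin{itemize}
\item For $i=1,2$, two sets $Y_i$ and $Z_i$, each made up of $\nu$ pairs of candidates. The members of a pair are labelled
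0 and~1. For $y\in\{0,1\}^\nu$, the set $Y_i(y)\subseteq Y_i$ contains, from the $h$-th pair, the candidate labelled with
the $h$-th bit of $y$. The set $Z_i(z)\subseteq Z_i$ is defined in the same way. The candidates in these four sets are
called {\em literals}.
\item Sets $F_1$ and $F_2$, each of size $\nu$.
\item A set $K$ of size $6\nu-1$, in which we fix disjoint subsets $K_1$ and $K_2$ of size $2\nu$.
\item A set $E$ of $k-13\nu+1$ further candidates, which brings $D$ to the required size.
\end{itemize}
We use three kinds of vetoes for voter $i$:
$$
\sigma_i=K_i\cup F_i,\qquad \pi_i(y)=Y_i(y)\cup Z_i,\qquad \chi_i(y,z)=Y_i(y)\cup Z_i(z)\cup F_i.
$$
The first will be his sincere ballot. We call the sets $\chi_i(y,z)$ the {\em challenges} of voter~$i$.

\begin{definition}\label{def:short}
A {\em shortlist} is a set $T\subseteq D$ with $|T|=6\nu$ that satisfies at least one of the following conditions.
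\begin{itemize}
\item[\em(T0)] $T\supseteq\sigma_1\cup\sigma_2$.
\item[\em(T1)] $T\supseteq K\cup\{c\}$ for some literal $c$.
\item[\em(T2)] For some $i$, we have $T\cap(Y_j\cup Z_j)=\pi_j(\zero)$, and $T$ contains no challenge of voter $i$.
\item[\em(T3)] $T\supseteq\chi_i(y,z)\cup\pi_j(f(y,z,x))$ for some $i$ and some $y,z,x$.
\end{itemize}
\end{definition}

Since $|T|=6\nu$, the inclusions in (T0), (T1) and (T3) are equalities.

\begin{lemma}\label{lem:short}
If a shortlist $T$ contains $\chi_i(y,z)$ and $y\ne\zero$, then $T=\chi_i(y,z)\cup\pi_j(f(y,z,x))$ for some $x$.
\end{lemma}

\begin{proof}
A challenge contains at least two literals, so $T$ satisfies neither (T0) nor (T1). Condition (T2) fails for $i$ by
assumption. With the roles of $i$ and $j$ exchanged, it would give $T\cap Y_i=Y_i(\zero)$, and hence $y=\zero$.
Condition (T3) with the roles exchanged would give $T\cap F_i=\emptyset$, whereas $F_i\subseteq\chi_i(y,z)$.
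So $T=\chi_i(y',z')\cup\pi_j(f(y',z',x))$ for some $y',z',x$. Intersecting with $Y_i$ and $Z_i$ shows that $y'=y$ and
$z'=z$.
\end{proof}

Next we describe the shortlists by linear equations. We use a variable $\xi_c$ for each $c\in D$, together with auxiliary
variables. For a 0/1 assignment $\xi$ to all the variables, let $T(\xi)=\{c\in D\mid\xi_c=1\}$.

\begin{lemma}\label{lem:eq}
In polynomial time we can construct $\mu=O(\nu+s)$ equations $\lambda_1(\xi)=0,\dots,\lambda_\mu(\xi)=0$ with the following
properties. Each $\lambda_h$ is affine, with coefficients in $\{-1,0,1\}$ and an integer constant term. There are
$O(\nu+s)$ auxiliary variables, and every variable occurs in some equation. The sets $T(\xi)$, as $\xi$ ranges over the
0/1 solutions, are exactly the shortlists. We can also construct a solution $\xi^0$ with $T(\xi^0)=\sigma_1\cup\sigma_2$.
\end{lemma}

\begin{proof}
Conditions (T0)--(T3) do not involve $E$. Moreover, $T$ contains a challenge of voter $i$ if and only if it contains $F_i$
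and meets every pair in $Y_i$ and in $Z_i$. Hence there is a circuit with $O(\nu+s)$ NAND gates that reads
$(\xi_c)_{c\in D\setminus E}$ and strings $y,z,x$, and accepts if and only if $T(\xi)$ satisfies (T0), (T1) or (T2), or
satisfies (T3) with these strings.

Introduce a variable for each bit of $y,z,x$ that the circuit uses, and one for each gate. For a gate with inputs
$\alpha,\beta$ and output $\gamma$, add new variables $\beta',\gamma',\eta$ and the equations
$$
\beta'=\beta,\qquad\gamma'=\gamma,\qquad\alpha+\beta'+\gamma+\gamma'-\eta=2.
$$
For given $\alpha,\beta,\gamma\in\{0,1\}$, these have a 0/1 solution if and only if $\gamma=1-\alpha\beta$.
Finally, add an equation that sets the output gate to 1, and the equation $\sum_{c\in D}\xi_c=6\nu$.
To obtain $\xi^0$, evaluate the circuit on $\sigma_1\cup\sigma_2$ with $y=z=x=\zero$.
\end{proof}

The number $\mu$ does not depend on $k$ or $m$. We choose $c_0$ so that $c_0(\nu+s)\ge13\nu+2\mu+2$.
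Then the size prescribed for $E$ is positive, and $|G|\ge2\mu+2$.

\subsection{The Election}\label{sec:election}
Among the guards we single out $g$, $g'$, and $g_h^+,g_h^-$ for $h\in[\mu]$. Ties are broken by
$$
g>G\setminus\{g\}>\text{literals}>K>F_1\cup F_2\cup E,
$$
with an arbitrary order inside each block. To each assignment $\xi$ we associate a vector $\Delta(\xi)\in\mathbb{Z}^C$,
given by
$$
\Delta_c(\xi)=\xi_c\ \ (c\in D),\qquad
\Delta_{g'}(\xi)=6\nu-\sum_{c\in D}\xi_c,\qquad
\Delta_{g_h^{\pm}}(\xi)=\pm\lambda_h(\xi),
$$
and equal to 0 on all other guards, including $g$. The map $\Delta$ is affine, and its coordinates always sum to $6\nu$.
If $\xi$ is a solution, then $\Delta(\xi)$ vanishes on all guards. Otherwise it is at least 1 on some guard.

There are three groups of voters, and $Q=\{1,2\}$.

\begin{description}
\item[Sophisticated voters.]
Voter $i\in\{1,2\}$ has preferences
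$$
Z_i\ \succ\ Y_i\cup Y_j\cup Z_j\ \succ\ F_j\cup E\cup(K\setminus K_i)\ \succ\ K_i\ \succ\ F_i\ \succ\ G,
$$
where each block is ordered according to $>$. His sincere ballot is the veto $\sigma_i$.
We set $A_i=\{\sigma_i,\pi_i(\zero)\}$.

\item[Switch voters.]
There is one switch voter for each variable. Flipping this variable in $\xi^0$ increases $\Delta$ by 1 on a set $P$ of
candidates, decreases it by 1 on a set $M$, and leaves it unchanged elsewhere. We have $1\le|P|=|M|\le\mu+1$ and
$g\notin P\cup M$. The voter's sincere ballot $B$ consists of $M$ and $k-|M|$ candidates outside $P\cup M\cup\{g\}$.
These exist because $k\ge|M|$ and $m-k\ge|P|+1$. He ranks the first member of $P$ in position $k+1$, and his preferences
are otherwise arbitrary. His possible ballots are $B$ and $(B\setminus M)\cup P$.

\item[Padding voters.]
Identify $C$ with $\mathbb{Z}_m$. For each voter in the first two groups, add $m-1$ voters whose sincere ballots are the
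translates of his sincere ballot by $1,\dots,m-1$. The sincere ballot is the only possible ballot of a padding voter.
\end{description}

Call the resulting game $H_f$. It has $O(m^2)$ voters and can be constructed in time polynomial in $m$.
A ballot and its translates together give $k$ points to every candidate. So under sincere voting all candidates have the
same score, which we denote by $t$, and $g$ wins.

\begin{lemma}\label{lem:legal}
$H_f$ is a CH-game.
\end{lemma}

\begin{proof}
We must check that each insincere ballot listed above is a level-1 strategy of a GS-manipulator. Consider a voter in one of
the first two groups. Let $B$ be his sincere ballot, and let $p$ be the candidate he ranks in position $k+1$; note that
$g\notin B\cup\{p\}$. If he alone deviates, to a ballot $B'\ne B$, then the winner is the first member of $B'\setminus B$.
Hence his feasible candidates are those outside $B$. The best of them is $p$, whom he prefers to $g$.

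It remains to see that $p$ is the first member of $B'\setminus B$ for the listed ballot $B'$. For a switch voter,
$B'\setminus B=P$. For voter $i\in\{1,2\}$, we have $B'\setminus B=K_i\cup F_i$, whose first member is the first member of
$K_i$. In both cases this candidate is $p$.
\end{proof}

The choices of the switch voters correspond bijectively to the assignments $\xi$: a switch voter manipulates if and only if
$\xi$ and $\xi^0$ differ in his variable. The next lemma shows that the election behaves like a simple procedure, in which
the switch voters propose a shortlist and voters 1 and~2 strike candidates from it.

\begin{lemma}\label{lem:outcome}
Suppose that the switch voters act according to $\xi$, and that voters 1 and~2 approve the sets $B_1$ and $B_2$.
\begin{itemize}
\item[\em(a)] If $\xi$ is not a solution, or if $B_1\cup B_2$ contains a guard, then the winner is a guard, and she is
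determined by $\xi$, $B_1\cap G$ and $B_2\cap G$.
\item[\em(b)] If $\xi$ is a solution and voters 1 and~2 cast vetoes $R_1$ and $R_2$, then the winner is the first member of
$T(\xi)\setminus(R_1\cup R_2)$. If this set is empty, the winner is $g$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a(c)\in\{0,1,2\}$ count the indices $i$ with $c\in B_i$. Since $\Delta$ is affine, the switch voters change the sincere
scores by $\Delta(\xi)-\Delta(\xi^0)$. The sincere ballots of voters 1 and~2 give no points to guards. They give $2-\xi^0_c$
points to each $c\in D$, because $T(\xi^0)$ is the disjoint union of $\sigma_1$ and $\sigma_2$. Therefore the scores are
$$
\scr(c)=t-2+\xi_c+a(c)\quad(c\in D),\qquad
\scr(c)=t+\Delta_c(\xi)+a(c)\quad(c\in G).
$$
A candidate $c\in D$ has at most $t+1$ points, with equality if and only if $c\in T(\xi)\cap B_1\cap B_2$.
In case~(a) some guard has at least $t+1$ points. Guards win ties against members of $D$, so the winner is a guard, and
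only the scores of the guards matter. In case~(b) every guard has exactly $t$ points. So the winner is the first candidate
with $t+1$ points if there is one, and $g$ otherwise.
\end{proof}

\subsection{From Levels to Rounds}
The following lemma is the core of the proof. It allows voter $j$'s set of possible ballots to be {\em any} superset
of $A_j$.

\begin{lemma}\label{lem:step}
Let $S\supseteq A_j$ be a set of ballots, and let $W=\{y'\mid\pi_j(y')\in S\}$. Consider the scenarios for voter $i$ in
which voter $j$ casts a ballot from $S$ and every voter $h\notin Q$ casts a ballot from $A_h$.
For each $y\ne\zero$, the ballot $\pi_i(y)$ is undominated if and only if $y\in\Pre(W)$.
\end{lemma}

\begin{proof}
Write $\pi=\pi_i(y)$. For a shortlist $T$ and a veto $R_j\in S$, let $\langle T,R_j\rangle$ denote a scenario in which the
switch voters act according to a solution $\xi$ with $T(\xi)=T$, and voter $j$ casts $R_j$.
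For a literal $c$, we call $\langle K\cup\{c\},\sigma_j\rangle$ the {\em test for $c$}. By Lemma~\ref{lem:outcome}(b), in
this scenario a veto of voter $i$ elects $c$ if it does not contain $c$, and elects a member of $K\cup\{g\}$ otherwise.
Voter $i$ strictly prefers the former outcome.

\smallskip
Suppose first that $y\notin\Pre(W)$. Choose $z$ such that $f(y,z,x)\notin W$ for all $x$, and let $\chi=\chi_i(y,z)$.
We claim that $\chi$ dominates $\pi$. It is strictly better in the test for any $c\in Z_i\setminus Z_i(z)$, so we need
only show that it is never worse.

If the switch voters do not act according to a solution, or if voter $j$ approves a guard, then $\chi$ and $\pi$ elect the
same guard, by Lemma~\ref{lem:outcome}(a). Every other scenario has the form $\langle T,R_j\rangle$.
If $T\subseteq\chi\cup R_j$, then comparing sizes shows that $T$ is the disjoint union of $\chi$ and $R_j$.
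By Lemma~\ref{lem:short}, $R_j=\pi_j(f(y,z,x))$ for some $x$. As $R_j\in S$, this contradicts the choice of $z$.
Hence $T\setminus(\chi\cup R_j)$ is nonempty, and $\chi$ elects its first member $c$. Let $c'$ be the winner under $\pi$.
\begin{itemize}
\item If $c\in Z_i$, then $c\succ_i c'$. Indeed, $\pi$ vetoes all of $Z_i$, which is voter $i$'s top block.
\item If $c\notin Z_i$, then $c\notin\pi$, because $\pi\setminus\chi\subseteq Z_i$. So either $c'=c$, or $c'$ is a member
of $T\setminus(\pi\cup R_j)$ who precedes $c$. In the latter case $c'\in\chi\setminus\pi=F_i$. Since
$c\in D\setminus F_i$, we have $c\succ_i c'$.
\end{itemize}
This proves the claim.

\smallskip
Now suppose that $y\in\Pre(W)$. For each ballot other than $\pi$, we exhibit a scenario in which it is strictly worse than
$\pi$. A ballot that approves a guard elects a guard in the test for any $c\in Y_j$, whereas $\pi$ elects $c$.
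So consider a veto $R\ne\pi$.
\begin{description}
\item[Case 1.] {\em $R$ contains a literal $c\notin\pi$.}
Then $R$ is worse than $\pi$ in the test for $c$.
\item[Case 2.] {\em All literals in $R$ belong to $\pi$, and $R$ is not a challenge of voter $i$.}
Then $R$ is disjoint from $Y_j\cup Z_j$. Let $R_j=\pi_j(\zero)\in S$ and $T=R\cup R_j$. A challenge of voter $i$ contained
in $T$ would be contained in $R$, and hence equal to $R$. So $T$ is a shortlist, by (T2).
\item[Case 3.] {\em All literals in $R$ belong to $\pi$, and $R$ is a challenge of voter $i$.}
Then $R\cap Y_i=Y_i(y)$, so $R=\chi_i(y,z)$ for some $z$. Choose $x$ with $f(y,z,x)\in W$.
Let $R_j=\pi_j(f(y,z,x))\in S$ and $T=R\cup R_j$. Then $T$ is a shortlist, by (T3).
\end{description}
In Cases 2 and~3, consider the scenario $\langle T,R_j\rangle$. The veto $R$ elects $g$. The veto $\pi$ elects a member of
$D$, because $T\setminus(\pi\cup R_j)=R\setminus\pi$ is nonempty. Voter $i$ prefers every member of $D$ to $g$.
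Hence no ballot dominates $\pi$.
\end{proof}

\begin{proposition}\label{prop:sim}
For all $\ell\ge2$, $i\in\{1,2\}$ and $y\ne\zero$, the ballot $\pi_i(y)$ is a level-$\ell$ strategy of voter $i$ in $H_f$
if and only if $y\in W_{\ell-1}$.
\end{proposition}

\begin{proof}
We show by induction on $\ell\ge 1$ that $\{y\mid\pi_i(y)\in S_i^\ell\}=W_{\ell-1}$ for $i=1,2$; the statement is obtained
along the way. For $\ell=1$ this holds by the definition of $A_i$. For $\ell\ge2$, apply Lemma~\ref{lem:step} with
$S=S_j^{\ell-1}$, so that $W=W_{\ell-2}$. For $y\ne\zero$, it shows that $\pi_i(y)$ is a level-$\ell$ strategy if and only
if $y\in\Pre(W_{\ell-2})$, that is, if and only if $y\in W_{\ell-1}$. Since $\zero\in W_{\ell-2}\subseteq W_{\ell-1}$,
the induction step follows.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and a polynomial-time computable integer-valued function $k(m)$ such that
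$m^\varepsilon\le k(m)\le m-m^\varepsilon$ for all sufficiently large $m$. Under the rule that applies $k(m)$-approval to
elections with $m$ candidates, {\sc Level Recognition} is
\begin{itemize}
\item[\em(a)] $\Pi^p_{2\ell-2}$-complete for every fixed $\ell\ge2$;
\item[\em(b)] {\em PSPACE}-complete if $\ell$ is given in unary;
\item[\em(c)] {\em EXP}-complete if $\ell$ is given in binary.
\end{itemize}
The lower bounds hold for CH-games with $|Q|=2$ and $|A_h|\le2$ for every voter $h$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}. Given a circuit for $f$, we can choose $m$ polynomial in
$\nu+s$ such that $\min\{k(m),m-k(m)\}\ge c_0(\nu+s)$, and construct $H_f$. By Proposition~\ref{prop:sim}, it suffices to
prove the corresponding lower bounds for deciding whether a given position $y\ne\zero$ lies in $W_{\ell-1}$.

For (a) and (b), take a formula $\forall z_1\exists x_1\cdots\forall z_r\exists x_r\,\varphi$ and set $\ell=r+1$.
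For $0\le h<r$, encode each assignment to $z_1,x_1,\dots,z_h,x_h$, together with $h$, as a nonzero position. Reserve one
more nonzero position $\bot$. At a position with $h$ pairs of blocks assigned, $f$ reads values for $z_{h+1}$ and $x_{h+1}$
from the initial bits of $z$ and $x$. If $h+1<r$, it returns the extended assignment. If $h+1=r$, it returns $\zero$ when
$\varphi$ is true and $\bot$ otherwise. All other positions are mapped to themselves. By downward induction on $h$,
a position with $h$ pairs of blocks assigned lies in $W_{r-h}$ if and only if the remaining quantified formula is true.
So the empty assignment lies in $W_{\ell-1}$ if and only if the given formula is true. As $2r=2\ell-2$, both claims follow.

For (c), take an alternating polynomial-space machine and an input for it. We may assume that each non-halting
configuration has two successors. Encode the configurations as nonzero positions. Let $f$ map an accepting halting
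configuration to $\zero$, a non-halting universal configuration to the successor chosen by the first bit of $z$, and a
non-halting existential configuration to the successor chosen by the first bit of $x$. All other positions are mapped to
themselves. The machine accepts if and only if its initial configuration lies in $\bigcup_r W_r$. There are $2^\nu$
positions, so this union equals $W_{2^\nu}$. We set $\ell=2^\nu+1$.

In both reductions, $\nu$ is polynomially bounded and a circuit for $f$ can be built in polynomial time.
\end{proof}

Thus, for these rules and any $\ell\ge2$, an oracle that recognises level-$\ell$ strategies does not suffice to recognise
level-$(\ell+1)$ strategies in polynomial time, unless the polynomial hierarchy collapses. The construction also has a
consequence that needs no complexity assumption.

\begin{corollary}\label{cor:depth}
Under $\lfloor m/2\rfloor$-approval, the largest depth of a CH-game with $m$ candidates and two sophisticated voters is
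$2^{\Theta(m)}$. Depth $2^{\Omega(m)}$ is attained with $O(m^2)$ voters.
\end{corollary}

\begin{proof}
Each of the two sets that can grow contains at most $2^m$ ballots, so the depth is at most $2^{m+1}$. For the lower bound,
read positions as integers and let $f(y,z,x)=\max\{y-1,0\}$. This function has a circuit with $O(\nu)$ gates, so for large
$m$ we can take $\nu=\Omega(m)$. We have $W_r=\{0,\dots,r\}$ for $r<2^\nu$. By Proposition~\ref{prop:sim}, the ballot
$\pi_1(2^\nu-1)$ first enters $S_1^\ell$ at level $\ell=2^\nu$.
\end{proof}

\begin{remark}
The number of sophisticated voters cannot be reduced. If $|Q|=1$, then the sophisticated voter faces the same scenarios at
every level $\ell\ge2$. So the depth is at most~2, and {\sc Level Recognition} is in $\Pi_2^p$ for all $\ell$.
Likewise, by Proposition~\ref{prop:upper}, no part of Theorem~\ref{thm:main} holds for bounded $k$ or bounded $m-k$
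unless the polynomial hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$.
\end{remark}

\section{Conclusions and Further Research}\label{sec:concl}
We have extended the cognitive hierarchy model of voting to all levels and found its worst-case complexity over
polynomial-time voting rules. The worst case is attained by $k$-approval with polynomially large $k$ and $m-k$, in games
where two sophisticated voters face an electorate of level-0 and level-1 voters. For 2-approval with minimal manipulations,
tractability at level~2 gives way to NP-hardness at level~3.

Our arguments leave the following questions open.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold for unrestricted games? Our proof needs the switch and padding voters to keep to
their listed ballots.
\item What is the exact complexity of recognising level-3 strategies under 2-approval with minimal manipulations?
We have shown that the problem is NP-hard and lies in $\mathrm{P}^{\mathrm{NP}}$.
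\item The ballots tested in Theorem~\ref{thm:main} are insincere. For large $k$ and $\ell\ge3$, how hard is it to decide
whether the sincere vote is a level-$\ell$ strategy?
\item Does the complexity also grow with the level under the Borda rule?
\end{itemize}

\end{document}
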